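\documentclass[a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prob}[thm]{Problem}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\A}{\mathcal A}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\newcommand{\x}{\boldsymbol x}
\newcommand{\z}{\boldsymbol z}
\newcommand{\w}{\boldsymbol w}
\newcommand{\g}{\boldsymbol g}
\newcommand{\0}{\boldsymbol 0}
\newcommand{\Ket}[1]{|#1\rangle}

\title{Optimal quantum gradient estimation for analytic functions\\ with real or complex queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient estimation is a basic subroutine of quantum optimization. Following Jordan and Gily\'en, Arunachalam and Wiebe, Zhang and Shao [arXiv:2407.03833] showed that the gradient of an analytic function of $d$ variables can be estimated to accuracy $\eps$ with $\widetilde O(1/\eps)$ phase queries. Their algorithm evaluates the function at complex points, and no matching lower bound was given.

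In this work, we determine the query complexity up to a constant factor, both with and without complex queries. Suppose that $|f|\le\kappa$ on the polydisc of radius $r\le1/\eps$, and let $\rho$ be the failure probability. Put $K=\kappa/(\eps r)$ and $L=\log(\min\{d,K\}/\rho)/(\eps r)$. With complex queries the complexity is $\Theta(L+\log K/\log(e+L^{-1}\log K))$. With the ordinary phase oracle on real points it is $\Theta(L\log K)$. Both quantities stay bounded as $d\to\infty$. For entire functions of growth order $\alpha$, we show that the optimal dependence on the accuracy with complex queries is $\widetilde\Theta(\eps^{-\alpha/(\alpha+1)})$, which is polynomially smaller than $1/\eps$.
\end{abstract}

\section{Introduction}

First-order optimization methods spend much of their time computing gradients. If a function of $d$ variables is available only through its values, the usual classical approach treats the coordinates one at a time. Jordan \cite{Jor} observed that a quantum Fourier transform reveals all $d$ partial derivatives of a nearly linear function at once. Gily\'en, Arunachalam and Wiebe \cite{GAW} developed this into an algorithm with $\widetilde O(\sqrt d/\eps)$ phase queries for a class of smooth functions, and proved it nearly optimal for that class.

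Zhang and Shao \cite{ZS} considered analytic functions that are bounded on a complex polydisc, and reduced the dependence on $d$ to a logarithm. Their spectral method samples the function on circles in the complex plane. As they point out, the oracle this requires is stronger than the usual one and is generally hard to build from it. It is therefore natural to ask whether complex queries are needed, and how many queries are optimal. We answer both questions.

\subsection{Main results}

Throughout, $f=f_1+if_2:\C^d\to\C$ is analytic and $f(\R^d)\subseteq\R$. A \emph{complex query} is a call to one of the oracles of \cite{ZS},
\[
O_{f_1}:\Ket{\z}\mapsto e^{if_1(\z)}\Ket{\z},\qquad O_{f_2}:\Ket{\z}\mapsto e^{if_2(\z)}\Ket{\z},\qquad \z\in\C^d.
\]
A \emph{real query} is a call to $O_f:\Ket{\x}\mapsto e^{if(\x)}\Ket{\x}$ with $\x\in\R^d$. Let $\A(r,\kappa)$ be the class of such functions with $|f(\z)|\le\kappa$ whenever $\|\z\|_\infty\le r$.

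\begin{prob}\label{prob}
Given oracle access to $f\in\A(r,\kappa)$, output $\tilde\g\in\R^d$ such that $\|\tilde\g-\nabla f(\0)\|_\infty\le\eps$ with probability at least $1-\rho$.
\end{prob}

For this problem we write
\begin{equation}\label{eq:param}
K=\frac{\kappa}{\eps r},\qquad L=\frac1{\eps r}\log\frac{\min\{d,K\}}{\rho},
\end{equation}
and we assume $\eps r\le1$, $K\ge16$ and $0<\rho\le1/3$. Remark \ref{rmk:range} extends the algorithms to the other values of $\eps r$ and $K$. The best previous bound that we know of is the following.

\begin{prop}[Theorem 3.6 of \cite{ZS}, phase oracles]\label{prop:ZS}
Problem \ref{prob} can be solved with
\[
O\Big(\frac1{\eps r}\log\frac d\rho+\log\frac d\rho\cdot\log K\cdot\log\frac{\log K}{\eta}\Big)
\]
complex queries, where $\eta$ is the precision of the oracles.
\end{prop}

Our first result replaces this by the optimal bound. In the next two theorems the implied constants are absolute.

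\begin{thm}[Theorem \ref{thm:Cup} and Proposition \ref{prop:Clow}, complex queries]\label{thm:C}
The number of complex queries necessary and sufficient for Problem \ref{prob} is
\[
\Theta\Big(L+\frac{\log K}{\log(e+L^{-1}\log K)}\Big).
\]
\end{thm}

Our second result removes the complex oracle and determines the cost of doing so.

\begin{thm}[Theorem \ref{thm:Rup} and Proposition \ref{prop:Rlow}, real queries]\label{thm:R}
The number of real queries necessary and sufficient for Problem \ref{prob} is $\Theta(L\log K)$.
\end{thm}

\begin{rmk}
Take $r=1$ and $\rho=1/3$. If $\eps$ is constant and $\kappa=d$, Proposition \ref{prop:ZS} gives $O(\log^2d\log\log d)$ complex queries for constant $\eta$. The true complexity is $\Theta(\log d)$ with complex queries and $\Theta(\log^2d)$ with real ones. If instead $\kappa=1$, then $O(\eps^{-1}\log(1/\eps))$ complex or $O(\eps^{-1}\log^2(1/\eps))$ real queries suffice in every dimension.

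Theorem \ref{thm:R} is consistent with the $\Omega(\sqrt d/\eps)$ bound of \cite{GAW}. The hard functions there contain a factor $\exp(-c^2\sum_jz_j^2/2)$, which reaches $\exp(c^2dr^2/2)$ on the polydisc.
\end{rmk}

When the growth of $f$ is controlled on all of $\C^d$, the power of $1/\eps$ can be lowered. Let $\E(\alpha,B)$ be the class of $f$ with $|f(\z)|\le B\exp(\|\z\|_\infty^\alpha)$ for all $\z\in\C^d$. Every $f$ of order less than $\alpha$ lies in this class for some $B$.

\begin{thm}[Theorem \ref{thm:Eup} and Proposition \ref{prop:Elow}, finite order]\label{thm:E}
Fix $\alpha>0$ and put $\gamma=\alpha/(\alpha+1)$. Let $\eps$ be sufficiently small in terms of $\alpha$, let $1\le B\le\exp(\eps^{-\gamma})$, and put
\[
L_B=\eps^{-1}\log\big(3\min\{d,B/\eps\}\big).
\]
Estimating $\nabla f(\0)$ for $f\in\E(\alpha,B)$, with $\ell_\infty$-error $\eps$ and success probability $2/3$, takes $\Theta_\alpha(L_B^{\gamma})$ complex queries. If $\alpha\ge1$, it takes $\Omega_\alpha(L_B)$ real queries.
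\end{thm}

For functions of exponential type ($\alpha=1$), complex queries thus achieve $\widetilde\Theta(1/\sqrt\eps)$, while real queries cannot beat $1/\eps$.

\subsection{Summary of the key ideas}

Write $\g=\nabla f(\0)$. Our algorithms produce the phase $e^{it\g\cdot\x}$ from a differentiation formula of the form
\begin{equation}\label{eq:form}
\sum_{j=1}^n\pm f(\tau_j\x)\approx t\,\g\cdot\x+\text{constant}.
\end{equation}
Since the weights are $\pm1$, this costs exactly $n$ queries. Complex nodes $\tau_j$ come from the zeros of a Taylor polynomial of the exponential. Real nodes come from rounding the weights of M.~Riesz's interpolation formula and repairing the rounding error exactly by a moment argument.

We read out $\g$ from two copies of a windowed state carrying this phase. The first copy tells us which coordinate registers have moved from their initial state, and the second estimates those coordinates. Cauchy's inequality gives $\|\g\|_1\le\kappa/r$, so few registers move. This is why $\min\{d,K\}$ appears in place of $d$.

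For the lower bounds, we view output probabilities as exponential sums in $\g$. We show that estimating $s$ coordinates at once requires frequencies of size $\Omega(\eps^{-1}\log(s/\rho))$. We then add random higher-order terms to $f$, drawn from a distribution whose characteristic function has compact support. Averaging deletes every term of the exponential sum except those in which the queries nearly cancel the higher-order terms. An inequality for power sums bounds the frequencies that remain.

\subsection{Comparison with Zhang--Shao's algorithm}

\paragraph{Similarity.} Both approaches restrict $f$ to the line $\tau\mapsto\tau\x$, bound the Taylor coefficients by Cauchy's inequality, and finish with Jordan's Fourier measurement.

\paragraph{Difference 1: Approximation methods.} The formula in \cite{ZS} has equally spaced nodes and non-integer weights. It is evaluated again in each of $O(\log(d/\rho))$ repetitions. We fix the weights, choose the nodes, and evaluate the formula only twice in the complex case. The product of logarithms in Proposition \ref{prop:ZS} then becomes a sum.

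\paragraph{Difference 2: Oracle settings.} Non-integer weights require fractional powers of the oracle, and the conversion used in \cite{ZS} assumes that the function is bounded by $1/2$. Formula \eqref{eq:form} has no such restriction. This matters for Theorem \ref{thm:E}. Optimizing $r$ in Proposition \ref{prop:ZS} would suggest the same exponent $\gamma$, but at that radius $f$ can be exponentially large, so the conversion does not apply.

\subsection{Relevant previous results}

For real queries, the closest result is the algorithm of \cite{GAW} for low-degree polynomials, which is also polylogarithmic in $d$. Cornelissen \cite{Cor} extended the bounds of \cite{GAW} to further Gevrey classes. Window states are a standard way to suppress the failure probability of phase estimation; see \cite{PTSS}.

Differentiation formulas whose nodes have prescribed power sums were developed by Danchenko, Chunaev and Komarov \cite{DKC,Chu,Kom}. Lemma \ref{lem:Cformula} is of this known type, and we prove it only to have the error bound in the form we need. The moment argument in Lemma \ref{lem:Rformula} is classical \cite{KN}.

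Mande and de Wolf \cite{MdW} proved the bound $\Omega(\eps^{-1}\log(1/\rho))$ for estimating one phase, using the growth of trigonometric polynomials. Lemma \ref{lem:band} extends that approach to many phases. The expansion in Lemma \ref{lem:fourier} is a form of the polynomial method \cite{BBC}; see \cite{ACF} for a recent use with matrix queries. Hiding a coefficient of a polynomial behind random ones has a finite-field analogue in the lower bounds for quantum interpolation \cite{KK,MP}. Lemma \ref{lem:power} is in the spirit of Tur\'an's power sum method \cite{Tur}.

\subsection{Outline of the paper}

Section \ref{sec:pre} fixes the model and collects classical facts. Sections \ref{sec:C} and \ref{sec:R} give the algorithms with complex and real queries. Section \ref{sec:low} proves the lower bounds.

\section{Preliminaries}\label{sec:pre}

\textbf{Notation.} Logarithms are natural. For $t>0$ and $u\ge0$, let $\nu(t,u)$ be the unique $n\ge t$ with $n\log(n/t)=u$. The ratio $\nu(t,u)/t$ is a positive continuous function of $v=u/t$ that is asymptotic to $v/\log v$. Hence
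\begin{equation}\label{eq:nu}
\nu(t,u)=\Theta\Big(t+\frac{u}{\log(e+u/t)}\Big).
\end{equation}
In particular, changing $t$ or $u$ by a constant factor changes $\nu$ by at most a constant factor. Since $n\log(n/t)$ has derivative at least $1$ for $n\ge t$, we also have
\begin{equation}\label{eq:nu2}
\nu(t,u+u')\le\nu(t,u)+u'\quad(u'\ge0),\qquad \nu(t,u)\le t+u.
\end{equation}

\subsection{Description of oracles}

An algorithm chooses a finite set $X$ of query points, which may depend on the parameters but not on $f$. The points may lie anywhere in $\C^d$ for complex queries and anywhere in $\R^d$ for real queries. The algorithm alternates queries with unitaries that do not depend on $f$, and ends with a measurement that has finitely many outcomes. Inverse and controlled calls each count as one query.

We place no restriction on the range of $f$, and we treat the oracles as exact. A phase error of $\eta$ per call would change any output probability of a $T$-query algorithm by at most $2T\eta$. In particular, our query points can be rounded to finite binary precision.

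\subsection{Analytic functions}

Replacing $f(\z)$ by $f(r\z)$ and $\eps$ by $\eps r$ preserves $K$ and $L$. So in proofs about Problem \ref{prob} we take $r=1$, $\eps\le1$ and $\kappa=K\eps$. Note that then $L\ge1/\eps\ge1$.

\begin{lem}\label{lem:cauchy}
Let $f\in\A(1,\kappa)$. Then $\|\nabla f(\0)\|_1\le\kappa$. For $\x\in[0,1/2]^d$ we have $f(\tau\x)=\sum_{k\ge0}c_k\tau^k$ with $c_0=f(\0)$, $c_1=\nabla f(\0)\cdot\x$ and $|c_k|\le\kappa2^{-k}$.
\end{lem}

\begin{proof}
Apply Cauchy's inequality to $\tau\mapsto f(\tau\x)$. For the first claim, let $\x$ be the sign vector of $\nabla f(\0)$ and use the circle $|\tau|=1$. For the second, use $|\tau|=2$.
\end{proof}

We use two classical results without proof.

\begin{lem}[Riesz's formula \cite{Rie}]\label{lem:riesz}
Let $\theta_k=(2k-1)\pi/(2N)$. Every trigonometric polynomial $p$ of degree at most $N$ satisfies
\[
p'(0)=\sum_{k=1}^{2N}\frac{(-1)^{k+1}}{4N\sin^2(\theta_k/2)}\,p(\theta_k).
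\]
The absolute values of the weights sum to $N$.
\end{lem}

\begin{lem}[Bernstein's inequality, Chapter 11 of \cite{Boas}]\label{lem:bern}
Let $p(u)$ be a finite linear combination of functions $e^{i\xi u}$ with $\xi\in[-W,W]$. If $|p|\le1$ on $\R$, then $|p^{(\ell)}|\le W^\ell$ on $\R$ for all $\ell\ge1$.
\end{lem}

\section{Quantum algorithms for gradient estimation using complex queries}\label{sec:C}

We begin with the differentiation formula.

\begin{lem}[Unit weights, complex nodes]\label{lem:Cformula}
Let $t>0$ and let $n\ge6t$ be an integer. There are $\tau_1,\dots,\tau_n$ in the unit disc such that, for all $f\in\A(1,\kappa)$ and $\x\in[0,1/2]^d$,
\[
\Big|\sum_{j=1}^nf_1(\tau_j\x)-nf(\0)-t\,\nabla f(\0)\cdot\x\Big|\le\kappa\,(6t/n)^n.
\]
\end{lem}

\begin{proof}
Let $E_n(w)=\sum_{k=0}^nw^k/k!$. For $|w|\le n/6$,
\[
|e^w-E_n(w)|\le\sum_{k>n}(e|w|/k)^k<2^{-n}<|e^w|,
\]
so $E_n(w)\ne0$. Therefore $E_n(-tz)=\prod_{j=1}^n(1-\tau_jz)$ with $|\tau_j|<6t/n$. Put $p_k=\sum_j\tau_j^k$. Taking logarithms near $z=0$ gives
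\[
-\sum_{k\ge1}p_kz^k/k=-tz+O(z^{n+1}).
\]
Thus $p_1=t$ and $p_2=\dots=p_n=0$. In the notation of Lemma \ref{lem:cauchy},
\[
\Big|\sum_jf(\tau_j\x)-nc_0-tc_1\Big|=\Big|\sum_{k>n}c_kp_k\Big|\le\kappa\,n2^{-n}(6t/n)^n\le\kappa\,(6t/n)^n.
\]
Since $c_0$ and $c_1$ are real, the claim follows by taking real parts.
\end{proof}

The next lemma recovers a vector from an approximately linear phase. All of our algorithms use it.

\begin{lem}[Dimension-free readout]\label{lem:read}
Let $0<\eps\le G$, $0<\rho\le1/3$ and $D=\min\{d,G/\eps\}$. There are $t=\Theta(\eps^{-1}\log(D/\rho))$ and a finite set $\Gamma\subset[0,1/2]$ with the following property. Suppose that $\g\in\R^d$ has $\|\g\|_1\le G$, and that $F:\Gamma^d\to\R$ and $c\in\R$ satisfy
\[
|F(\x)-c-t\,\g\cdot\x|\le\rho/8\qquad\text{for all }\x\in\Gamma^d.
\]
Then two applications of $\Ket{\x}\mapsto e^{iF(\x)}\Ket{\x}$ suffice to output $\tilde\g$ with $\|\tilde\g-\g\|_\infty\le\eps$, with probability at least $1-\rho$.
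\end{lem}

\begin{proof}
For a large absolute constant $C$, set
\[
m=\lceil C\log(D/\rho)\rceil,\quad M=\lceil8G/\eps\rceil,\quad P=mM,\quad t=8\pi m/\eps.
\]
Let $\Gamma=\{k/(2P):0\le k<P\}$, and label its points by $k$. Let $(\mu_k)_{0\le k<P}$ be the coefficient vector of $(1+z+\dots+z^{M-1})^m$, scaled to have Euclidean norm $1$. For $|u|\le G$ define
\[
\Ket{\psi_u}=\sum_{k=0}^{P-1}\mu_ke^{ik\theta}\Ket k,\qquad\theta=\frac{tu}{2P}=\frac{4\pi u}{M\eps}\in[-\pi/2,\pi/2].
\]

\emph{One coordinate.} Apply the inverse Fourier transform of size $P$ to $\Ket{\psi_u}$ and measure. The outcome $\phi\in(2\pi/P)\mathbb Z\cap(-\pi,\pi]$ has probability proportional to $|\Delta(\phi-\theta)|^{2m}$, where
\[
\Delta(v)=\frac{\sin(Mv/2)}{M\sin(v/2)}.
\]
Report $M\eps\phi/(4\pi)$ as the estimate of $u$. As $M\ge8$, the error exceeds $\eps/2$ only if the circular distance from $\phi$ to $\theta$ exceeds $2\pi/M$. The outcome nearest to $\theta$ is within $\pi/M$ of it, so it has $|\Delta|\ge2/\pi$. Also $|\Delta(v)|\le\pi/(M|v|)$ for $0<|v|\le\pi$. Summing over both sides of $\theta$, the error exceeds $\eps/2$ with probability at most
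\[
(\pi/2)^{2m}\cdot2\sum_{l\ge0}\big(2(1+l/m)\big)^{-2m}\le4(\pi/4)^{2m}=:\delta.
\]

Let $\Pi$ be the projector corresponding to estimates in $[-\eps/2,\eps/2]$. If $|u|>\eps$, then $\|\Pi\psi_u\|$ and $\|(I-\Pi)\psi_0\|$ are both at most $\sqrt\delta$. For every $u$ we have $\|\psi_u-\psi_0\|\le t|u|/2$. These facts give
\begin{equation}\label{eq:overlap}
|\langle\psi_0|\psi_u\rangle|^2\le4\delta\quad\text{if }|u|>\eps,\qquad
1-|\langle\psi_0|\psi_u\rangle|^2\le\min\{1,t^2u^2/4\}\le t|u|/2.
\end{equation}

\emph{All coordinates.} Apply the phase $e^{iF}$ to each of two copies of $\Ket{\psi_0}^{\otimes d}$. Suppose first that $F(\x)=c+t\,\g\cdot\x$ exactly. Then each copy becomes $\bigotimes_j\Ket{\psi_{g_j}}$, up to a global phase.

On the first copy, measure the projector onto $\Ket{\psi_0}$ in each register, and let $J$ be the set of registers found orthogonal to $\Ket{\psi_0}$. On the second copy, estimate each coordinate as above. Output the estimate for $j\in J$, and output $0$ for $j\notin J$.

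At most $D$ coordinates have $|g_j|>\eps$. By \eqref{eq:overlap}, the probability that $J$ misses one of them is at most $4D\delta$. Again by \eqref{eq:overlap},
\[
\mathbb E|J|\le\min\{d,tG/2\}\le4\pi mD.
\]
The two copies are independent, so the probability that some estimate with $j\in J$ has error above $\eps/2$ is at most $4\pi mD\delta$. The total failure probability is at most $(4+4\pi m)D\delta$, which is at most $\rho/2$ for large $C$.

For general $F$, the joint state of the two copies is within $\rho/4$ of the ideal one in norm. This changes the failure probability by at most $\rho/2$.
\end{proof}

\begin{thm}[Gradient estimation using complex queries]\label{thm:Cup}
Problem \ref{prob} can be solved with $O(\nu(L,\log K))$ queries to $O_{f_1}$.
\end{thm}

\begin{proof}
Take $G=\kappa$ in Lemma \ref{lem:read}, as Lemma \ref{lem:cauchy} allows. Then $t=\Theta(L)$. Apply Lemma \ref{lem:Cformula} with $n=\lceil\nu(6t,\log(8K/\rho))\rceil$, and put $F(\x)=\sum_jf_1(\tau_j\x)$. Since $\kappa\le K$, the error is at most $\rho/8$.

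The phase $e^{iF(\x)}$ costs $n$ queries: for each $j$, compute $\tau_j\x$, call $O_{f_1}$, and uncompute. By \eqref{eq:nu} and \eqref{eq:nu2},
\[
n\le\nu(6t,\log K)+\log(8/\rho)+1=O(\nu(L,\log K)).\qedhere
\]
\end{proof}

\begin{thm}[Entire functions of finite order]\label{thm:Eup}
In the setting of Theorem \ref{thm:E}, $O(L_B^\gamma)$ queries to $O_{f_1}$ suffice.
\end{thm}

\begin{proof}
Since $f\in\A(1,eB)$, we have $\|\nabla f(\0)\|_1\le eB$. Put $r=L_B^{1/(\alpha+1)}$, so that $L_B/r=r^\alpha=L_B^\gamma$. The function $f(r\z)$ lies in $\A(1,Be^{r^\alpha})$, and we need its gradient to accuracy $\eps r$.

Lemma \ref{lem:read}, with this accuracy, $G=eBr$ and $\rho=1/3$, gives $t=O(L_B/r)$. Lemma \ref{lem:Cformula} achieves error $1/24$ with
\[
n=\lceil\nu(6t,r^\alpha+\log(24B))\rceil\le6t+r^\alpha+\log(24B)+1.
\]
This is $O(L_B^\gamma)$, because $\log B\le\eps^{-\gamma}\le L_B^\gamma$.
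\end{proof}

\section{Quantum algorithm for gradient estimation using real queries}\label{sec:R}

We now need a formula of the form \eqref{eq:form} whose nodes are real.

\begin{lem}[Unit weights, real nodes]\label{lem:Rformula}
Let $t>0$ and let $N\ge1$ be an integer. There are $n\le(t+5)N$ points $\tau_j\in[-1,1]$ and signs $\sigma_j\in\{\pm1\}$ such that
\[
\sum_{j=1}^n\sigma_jq(\tau_j)=t\,q'(0)
\]
for every polynomial $q$ of degree at most $N$.
\end{lem}

\begin{proof}
Lemma \ref{lem:riesz}, applied to $q(\sin\theta)$, gives $tq'(0)=\sum_{k=1}^{2N}w_kq(y_k)$ with $y_k\in[-1,1]$ and $\sum_k|w_k|=tN$. Taking $q=1$ shows that $\sum_kw_k=0$. Hence the step function $S(y)=\sum_{k:\,y_k>y}w_k$ vanishes outside $[-1,1]$, and
\[
t\,q'(0)=\int_{-1}^1S(y)q'(y)\,dy.
\]
We will replace $S$ by an integer-valued step function with the same moments of orders $0,\dots,N-1$.

Let $\mathcal M\subset\R^{N+1}$ be the set of vectors $(\int_{-1}^1\varphi(y)y^k\,dy)_{k=0}^N$, where $\varphi:[-1,1]\to[0,1]$ is measurable. This set is convex, and it is compact by weak-$*$ compactness. Among all $\varphi$ whose moments of orders $0,\dots,N-1$ agree with those of $S-\lfloor S\rfloor$, choose $\varphi_*$ with the largest moment of order $N$.

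The moment vector of $\varphi_*$ lies on the boundary of $\mathcal M$. A supporting hyperplane there gives a nonzero polynomial $v$ of degree at most $N$ such that $\varphi_*$ maximizes $\int\varphi v$ over all measurable $\varphi:[-1,1]\to[0,1]$. So $\varphi_*$ equals the indicator function of $\{v>0\}$ almost everywhere. Extended by zero to $\R$, it is a step function with at most $N+2$ unit jumps.

Now $\tilde S=\lfloor S\rfloor+\varphi_*$ is an integer-valued step function supported in $[-1,1]$. Since $\deg q'\le N-1$, we have $\int\tilde Sq'=\int Sq'=tq'(0)$. Rounding increases the size of each of the at most $2N$ jumps of $S$ by at most $1$. So the absolute values of the jumps of $\tilde S$ sum to at most
\[
tN+2N+(N+2)\le(t+5)N.
\]
Integrating by parts and splitting each integer jump into unit jumps gives the formula.
\end{proof}

\begin{thm}[Gradient estimation using real queries]\label{thm:Rup}
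Problem \ref{prob} can be solved with $O(L\log K)$ real queries, all at points of $[-r,r]^d$.
\end{thm}

\begin{proof}
Suppose first that $\rho\ge1/K$. Take $G=\kappa$ in Lemma \ref{lem:read}, so that $t=\Theta(L)$ and $(t+5)\kappa=O(K\log K)$. With the nodes and signs of Lemma \ref{lem:Rformula}, put $F(\x)=\sum_j\sigma_jf(\tau_j\x)$.

By Lemma \ref{lem:cauchy}, for $\x\in[0,1/2]^d$ the function $\tau\mapsto f(\tau\x)$ is within $\kappa2^{-N}$ of its degree-$N$ Taylor polynomial on $[-1,1]$. Therefore
\[
|F(\x)-t\,\nabla f(\0)\cdot\x|\le(t+5)N\kappa2^{-N}.
\]
This is at most $\rho/8$ for some $N=O(\log K)$. The algorithm makes at most $2(t+5)N=O(L\log K)$ queries.

If $\rho<1/K$, run this algorithm with failure probability $1/K$, at a cost of $O(\eps^{-1}\log^2K)$. Repeat it $\ell$ times, where $\ell$ is the least odd integer with $\ell\ge4\log(1/\rho)/\log K$, and take coordinatewise medians. The result is correct if more than half of the runs are. So it fails with probability at most $2^\ell K^{-\ell/2}\le K^{-\ell/4}\le\rho$. The total cost is $O(\eps^{-1}\log K\log(1/\rho))=O(L\log K)$.
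\end{proof}

\begin{rmk}\label{rmk:range}
Theorems \ref{thm:Cup} and \ref{thm:Rup} only use that $f$ is analytic near the closed polydisc and real at its real points. If $K<16$, one can simply enlarge $\kappa$.

If $\eps r>1$, the Schwarz lemma bounds $f-f(\0)$ by $2K$ on the polydisc of radius $1/\eps$. Subtracting $f(\0)$ changes only a global phase in our algorithms. So both upper bounds remain valid with the prefactor $1/(\eps r)$ in $L$ replaced by $1$.
\end{rmk}

\section{Lower bounds analysis}\label{sec:low}

\subsection{Frequencies of an accurate estimator}

\begin{lem}\label{lem:fourier}
The probability of any outcome of a $T$-query algorithm is a finite sum $\sum_\lambda C_\lambda e^{i\lambda(f)}$, where $C_\lambda$ does not depend on $f$. Each $\lambda(f)$ is a sum, with signs $\pm1$, of at most $2T$ values of $f_1$ or $f_2$ at fixed points of $X$.
\end{lem}

\begin{proof}
A query multiplies each basis state by $1$, $e^{\pm if_1(\z)}$ or $e^{\pm if_2(\z)}$ for some $\z\in X$. By induction, each amplitude has the stated form with at most $T$ values in each exponent. Now take squared moduli and sum.
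\end{proof}

\begin{lem}\label{lem:band}
Let $s\ge1$ and $0<\rho\le2/5$. For each $\g\in\R^s$, let $P_{\g}$ be a probability distribution on a fixed finite set of outputs $\tilde\g\in\R^s$. Suppose that each output probability is a finite linear combination of functions $e^{i\xi\cdot\g}$ with $\xi\in[-W,W]^s$. If $P_{\g}(\|\tilde\g-\g\|_\infty>\eps)\le\rho$ for all $\g\in[0,4\eps]^s$, then
\[
W\ge\frac{\log(s/\rho)}{300\,\eps}.
\]
\end{lem}

\begin{proof}
Let $Z_j$ be the event that $\tilde g_j$ is the only coordinate of the output exceeding $2\eps$. These $s$ events are disjoint, and each is a failure when $\g\in[0,\eps]^s$. So for some $j$, the average of $P_{\g}(Z_j)$ over this cube is at most $\beta:=\rho/s$.

Let $p(u)$ be the average of $P_{\g}(Z_j)$ when $g_j=u$ and the other coordinates are uniform in $[0,\eps]$. Then $0\le p\le1$ on $\R$ and $\int_0^\eps p\le\eps\beta$. When $g_j=4\eps$, every correct output lies in $Z_j$, so $p(4\eps)\ge3/5$. Lemma \ref{lem:bern} gives $|p^{(\ell)}|\le W^\ell$ for all $\ell$.

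Put $\ell=1+\lfloor\frac14\log\frac2{5\beta}\rfloor$. By averaging, there is $u_0\in[0,\eps/\ell]$ such that the nodes $u_k=u_0+k\eps/\ell$, $0\le k<\ell$, satisfy $\sum_kp(u_k)\le\ell\beta$. At the point $4\eps$, the $k$-th Lagrange basis polynomial for these nodes has modulus at most
\[
\frac{(4\ell)^{\ell-1}}{k!\,(\ell-1-k)!}\le\frac{(8\ell)^{\ell-1}}{(\ell-1)!}\le(8e)^{\ell-1}.
\]
We now use the interpolation formula with remainder, together with $\ell\le2^{\ell-1}$ and $16e<e^4$:
\[
\frac35\le p(4\eps)\le e^{4(\ell-1)}\beta+\frac{(4\eps W)^\ell}{\ell!}\le\frac25+\Big(\frac{4e\eps W}{\ell}\Big)^\ell.
\]
Hence $W\ge\ell/(20e\eps)$. The claim follows because $\log(1/\beta)\le4\ell+\log(5/2)\le5\ell$.
\end{proof}

We will apply this lemma to the first $s$ coordinates of an algorithm's output. For Problem \ref{prob}, with $r=1$, we always choose
\begin{equation}\label{eq:s}
s=\min\{d,\lceil K^{1/8}\rceil\},\qquad\text{so that}\qquad s\le2K^{1/8},\quad\eps^{-1}\log(s/\rho)\ge L/8.
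\end{equation}

\begin{prop}[Real queries]\label{prop:Rlow}
Problem \ref{prob} requires $\Omega(L\log K)$ real queries.
\end{prop}

\begin{proof}
Let $\omega=\frac18\log K$ and $f_{\g}(\z)=\omega^{-1}\sum_{j\le s}g_j\sin(\omega z_j)$. The first $s$ coordinates of $\nabla f_{\g}(\0)$ are $\g$. For $\g\in[0,4\eps]^s$, the inequality $|\sin w|\le|w|e^{|w|}$ shows that on the unit polydisc
\[
|f_{\g}|\le4\eps se^\omega\le8\eps K^{1/4}\le\kappa.
\]
At any real point, the coefficient of $g_j$ in $f_{\g}$ has modulus at most $1/\omega$. By Lemma \ref{lem:fourier}, a $T$-query algorithm satisfies Lemma \ref{lem:band} with $W=2T/\omega$. So $T\ge\omega L/4800$.
\end{proof}

\subsection{Hiding the gradient behind higher-order terms}

The next inequality says that a short formula cannot have a large linear term while nearly cancelling the higher powers. The nodes may be arbitrarily large.

\begin{lem}[Power sums]\label{lem:power}
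Let $p_k=\sum_{l=1}^nw_l\tau_l^k$, where $w_l,\tau_l\in\C$ and $|w_l|\le1$. For every $y>0$,
\[
|p_1|\le\frac{10n}{y}+\sum_{k=2}^{2n+1}|p_k|\,y^{k-1}.
\]
\end{lem}

\begin{proof}
Put $R=y/5$, and define
\[
H(z)=\sum_{l=1}^n\frac{w_l\tau_l}{1-\tau_lz},\qquad Q(z)=\prod_{l=1}^n(1-\tau_lz),\qquad V(z)=\sum_{k=0}^np_{k+1}z^k.
\]
The Taylor series of $H$ at $0$ is $\sum_{k\ge0}p_{k+1}z^k$.

The mean of $1/|z-a|$ over the disc $|z|\le R$ is largest for $a=0$, where it equals $2/R$. So some $z_0$ in this disc satisfies
\[
\sum_l\frac{|\tau_l|}{|1-\tau_lz_0|}\le\frac{2n}R.
\]
In particular $|H(z_0)|\le10n/y$. Since $1+R|\tau_l|\le|1-\tau_lz_0|+2R|\tau_l|$, the $n$ ratios $(1+R|\tau_l|)/|1-\tau_lz_0|$ sum to at most $5n$. The arithmetic-geometric mean inequality gives
\begin{equation}\label{eq:Q}
\prod_l(1+R|\tau_l|)\le5^n|Q(z_0)|.
\end{equation}

The function $Q\cdot(H-V)$ is a polynomial of degree at most $2n$. It is therefore the truncation to degree $2n$ of $Q(z)\sum_{k=n+1}^{2n}p_{k+1}z^k$. Bounding it term by term at $z_0$ and using \eqref{eq:Q}, we get
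\[
|H(z_0)-V(z_0)|\le5^n\sum_{k=n+1}^{2n}|p_{k+1}|R^k\le\sum_{k=n+1}^{2n}|p_{k+1}|y^k.
\]
Also $|V(z_0)-p_1|\le\sum_{k=1}^n|p_{k+1}|y^k$. The triangle inequality completes the proof.
\end{proof}

\begin{lem}\label{lem:mask}
Let $T\ge1$, $n=4T$, $1\le s\le d$ and $b_2,\dots,b_{2n+1}>0$. Suppose that an algorithm with $T$ complex queries estimates the gradient at $\0$ to $\ell_\infty$-error $\eps$, with failure probability at most $\rho\le1/3$, for every polynomial
\[
f_{\g,a}(\z)=\sum_{j=1}^s\Big(g_jz_j+\sum_{k=2}^{2n+1}a_{jk}z_j^k\Big),\qquad\g\in[0,4\eps]^s,\quad a_{jk}\in[-b_k,b_k].
\]
Then for every $y>0$,
\begin{equation}\label{eq:mask}
\frac{\log(s/\rho)}{400\,\eps}\le\frac{10n}y+\frac{10s}\rho\sum_{k=2}^{2n+1}\frac{(2y)^{k-1}}{b_k}.
\end{equation}
\end{lem}

\begin{proof}
Let $Y_{jk}$ be independent random variables with the Fej\'er density $(1-\cos v)/(\pi v^2)$. Their characteristic function is $\max\{0,1-|\xi|\}$, and $\Pr[|Y_{jk}|>v]\le2/v$. Put
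\[
a_{jk}=A_kY_{jk},\qquad A_k=\frac{\rho\,b_k}{5s\,2^k}.
\]
The probability that some $|a_{jk}|$ exceeds $b_k$ is at most $s\sum_k2A_k/b_k\le\rho/5$.

The algorithm has an output distribution for all real $\g$ and $a$. Let $P_{\g}$ be its average over $a$. For $\g\in[0,4\eps]^s$, the failure probability under $P_{\g}$ is at most $\rho'=6\rho/5\le2/5$.

For a polynomial $f$ with real coefficients,
\[
f_1(\z)=\frac{f(\z)+f(\bar\z)}2,\qquad f_2(\z)=\frac{f(\z)-f(\bar\z)}{2i}.
\]
So on such polynomials each $\lambda$ in Lemma \ref{lem:fourier} is a combination of $n$ evaluations, with weights of modulus at most $1$ (possibly zero). For each $j$, the real numbers $p_{jk}=\lambda(z_j^k)$ are therefore power sums as in Lemma \ref{lem:power}. Moreover,
\[
\mathbb E_a\,e^{i\lambda(f_{\g,a})}=e^{i\sum_jg_jp_{j1}}\prod_{j=1}^s\prod_{k=2}^{2n+1}\max\{0,1-A_k|p_{jk}|\}.
\]
This vanishes unless $|p_{jk}|\le1/A_k$ for all $j$ and all $2\le k\le2n+1$. In that case, Lemma \ref{lem:power} bounds every $|p_{j1}|$ by the right-hand side of \eqref{eq:mask}.

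So Lemma \ref{lem:band} applies with this value of $W$ and with $\rho'$ in place of $\rho$. The claim follows because $\log(s/\rho')\ge\frac34\log(s/\rho)$.
\end{proof}

\subsection{Lower bounds for complex queries}

\begin{prop}[Complex queries]\label{prop:Clow}
Problem \ref{prob} requires $\Omega(\nu(L,\log K))$ complex queries.
\end{prop}

\begin{proof}
Consider a $T$-query algorithm, and take $s$ from \eqref{eq:s}.

\emph{Step 1: $T=\Omega(L)$.} We use the linear functions $\g\cdot\z=\sum_{j\le s}g_jz_j$, modified so that queries outside the polydisc reveal nothing.

Enlarge $X$ so that it is closed under conjugation, and let $X'=\{\w\in X:\|\w\|_\infty>1\}$. For each $\w\in X'$, choose an index $j(\w)$ with $|w_{j(\w)}|>1$. Choose also a polynomial $\chi_{\w}$ that equals $1$ at $\w$ and $0$ on the rest of $X$. For an integer $N\ge2$, set
\[
q_{\g}(\z)=\sum_{\w\in X'}(\g\cdot\w)\,\chi_{\w}(\z)\Big(\frac{z_{j(\w)}}{w_{j(\w)}}\Big)^N,\qquad
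f_{\g}(\z)=\g\cdot\z-\frac{q_{\g}(\z)+\overline{q_{\g}(\bar\z)}}2.
\]
The polynomial $f_{\g}$ has real coefficients and the same gradient at $\0$ as $\g\cdot\z$. It vanishes on $X'$ and equals $\g\cdot\z$ on $X\setminus X'$.

As $N\to\infty$, $q_{\g}$ tends to $0$ uniformly on the unit polydisc and uniformly over $\g\in[0,4\eps]^s$. Since $4\eps s<\kappa$, all these $f_{\g}$ lie in $\A(1,\kappa)$ for large $N$. Lemmas \ref{lem:fourier} and \ref{lem:band}, with $W=2T$, now give $T\ge L/4800$. In particular $T\ge1$.

\emph{Step 2: the remaining range.} Recall that $\nu(L,\log K)\le L+\log K$ and $L\ge1$. By Step 1, we may therefore assume that $K$ exceeds a large absolute constant, that $L\le\frac18\log K$, and that $T\le\log K$.

Since $\log(s/\rho)\le\eps L\le L$, we then have $s^2/\rho\le K^{1/4}$. Since $1/\eps\le L$, we also have $\kappa\ge K/\log K$.

Apply Lemma \ref{lem:mask} with $b_k=\kappa/(4ns)$. Its polynomials are bounded by $4\eps s+\kappa/2\le\kappa$ on the unit polydisc, so they lie in $\A(1,\kappa)$. Choose $y$ with $2y=K^{1/(4n)}$. The last term of \eqref{eq:mask} is at most
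\[
\frac{80n^2s^2K^{1/2}}{\rho\kappa}=O(K^{-1/4}\log^3K),
\]
which is less than $L/6400$ for large $K$. The left-hand side of \eqref{eq:mask} is at least $L/3200$. Thus $L/6400\le20nK^{-1/(4n)}$.

With $c=1/128000$, this reads $n\log(n/(cL))\ge\frac14\log K$. So $4T=n\ge\nu(cL,\frac14\log K)$, and the claim follows from \eqref{eq:nu}.
\end{proof}

\begin{prop}[Entire functions of finite order]\label{prop:Elow}
In the setting of Theorem \ref{thm:E}, $\Omega_\alpha(L_B^\gamma)$ complex queries are necessary. If $\alpha\ge1$, then $\Omega_\alpha(L_B)$ real queries are necessary.
\end{prop}

\begin{proof}
Let $s=\min\{d,\lceil(B/\eps)^{\gamma/4}\rceil\}$. Then
\[
\eps^{-1}\log(3s)\ge\gamma L_B/4,\qquad s^2/B\le4\eps^{-\gamma/2},\qquad\eps s\le2B\eps^{3/4}.
\]
Write $u=\|\z\|_\infty$. If $\eps$ is small in terms of $\alpha$, the last inequality gives $4\eps su\le\frac12Be^{u^\alpha}$ for all $u\ge0$.

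Consider a correct algorithm with $T$ complex queries; clearly $T\ge1$. Put $n=4T$ and $R=(3n/\alpha)^{1/\alpha}$. For $2\le k\le2n+1$,
\[
u^ke^{-u^\alpha}\le\big(k/(e\alpha)\big)^{k/\alpha}\le R^k.
\]
With $b_k=B(2R)^{-k}/s$, it follows that $s\sum_kb_ku^k\le\frac12Be^{u^\alpha}$. So the polynomials of Lemma \ref{lem:mask} lie in $\E(\alpha,B)$. Taking $\rho=1/3$ and $y=1/(8R)$ in \eqref{eq:mask} gives
\[
\frac{\gamma L_B}{1600}\le80nR+\frac{60s^2R}B\le80\,(3/\alpha)^{1/\alpha}\big(n+3\eps^{-\gamma/2}\big)^{1/\gamma}.
\]
Hence $n+3\eps^{-\gamma/2}=\Omega_\alpha(L_B^\gamma)$. Since $L_B^\gamma\ge\eps^{-\gamma}$, we get $n=\Omega_\alpha(L_B^\gamma)$ for small $\eps$.

Now let $\alpha\ge1$ and consider real queries. For $\g\in[0,4\eps]^s$ and small $\eps$, the function $\sum_{j\le s}g_j\sin z_j$ is bounded by $4\eps se^u\le4e\eps se^{u^\alpha}\le Be^{u^\alpha}$. Lemmas \ref{lem:fourier} and \ref{lem:band}, with $W=2T$, give $T=\Omega_\alpha(L_B)$.
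\end{proof}

\section{Conclusions}

We determined, up to constant factors, the number of real and of complex phase queries needed to estimate the gradient of an analytic function bounded on a polydisc. The mild dependence on the dimension comes from that bound, and it persists when only real points can be queried. Complex queries save a factor of at most $O(\log K)$. For entire functions of exponential type, where $r$ can be taken large, this saving is already polynomial in $1/\eps$. Two questions are left open.

\begin{itemize}
\item What is the exact complexity when $\eps r>1$? Remark \ref{rmk:range} gives upper bounds, but we have not shown that they are tight.
\item How quickly can the nodes of Lemma \ref{lem:Rformula} be computed? They depend only on $t$ and $N$, so they cost no queries, but we have not bounded the classical preprocessing time.
\end{itemize}

\end{document}
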